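# The Spectrum of Highly Adaptive Ridge: A Cauchy Law and Catastrophic Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Highly adaptive ridge (HAR) uses every observation twice, as a data point and as a knot. We ask what this does to its spectrum and to its predictions under light regularization. For every fixed dimension $p\ge2$ and every covariate density, the singular values of the HAR design, divided by an explicit multiple of $(\log n)^{p-1}$, are asymptotically distributed as the absolute value of a Cauchy variable. We also find the limiting spectrum and the exact limiting risk at every interaction depth of at least two. The risk of plain HAR diverges whenever the penalty is $o((\log n)^{2(p-1)})$, and in particular at interpolation. At and above that scale, closed-form leave-one-out cross-validation is asymptotically unbiased, although it keeps the knots of the held-out point. As a by-product, the eigenvalues of the inversion graph of a random permutation obey a Cauchy law.

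## 1 Introduction

Highly adaptive ridge, introduced by Schuler, Wang, Hagemeister and van der Laan [16], is ridge regression on products of step functions with knots at the observed covariates. Its rate theory concerns heavy regularization, where the data-dependent kernel serves as an approximation to a population kernel. The penalty grids used in practice also reach down almost to interpolation. There the fit depends on all $n$ eigenvalues of the kernel matrix, and it matters that the knots and the data are the same points.

Here we determine the distribution of those eigenvalues and the resulting risk. The answers have closed forms and do not depend on the covariate density. Although HAR has $n2^p$ basis functions, the $n$ interactions of highest order dominate the others by a logarithmic factor. Plain HAR therefore behaves like a regression with exactly as many features as observations, and its risk diverges at interpolation. Limiting the interaction depth leaves *more* dominant basis functions and opens a gap at zero in the limiting spectrum.

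We first recall the estimator, then state the results and compare them with earlier work, and then work through two examples. The proofs are in the appendices.

### 1.1 Notation and Preliminaries

The pairs $(X_i,Y_i)\in[0,1]^p\times\mathbb R$ are IID, $p$ is fixed, and the covariate distribution $\mathbb X$ has a Lebesgue density. We assume that $f(X)=\mathbb E[Y\mid X]$ is square-integrable and that $\operatorname{Var}(Y\mid X)=\sigma^2\in(0,\infty)$. The point $X_0$ is an independent draw from $\mathbb X$.

A section is a set $s\subseteq\{1,\dots,p\}$, and $x_s$ is the corresponding subvector of $x$. The symbol $\|\cdot\|$ denotes the $\mathscr L_2(\mathbb X)$ norm of a function, the Euclidean norm of a vector, or the operator norm of a matrix. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$.

## 2 Method

Fix a depth $D\le p$. The basis $H(x)$ consists of the functions
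$$h_{i,s}(x)=\prod_{j\in s}1(X_{i,j}\le x_j),\qquad 1\le i\le n,\quad |s|\le D.$$
Let $\mathbf H=[H(X_1),\dots,H(X_n)]$, $\mathbf K=\mathbf H^\top\mathbf H$ and $\mathbf k(x)=\mathbf H^\top H(x)$. HAR with penalty $\lambda\ge0$ is
$$\hat f_\lambda(x)=\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf Y .$$
This is the estimator of [16] with section weights $1(|s|\le D)$, and $D=p$ gives plain HAR. A singleton section contributes a unit triangular block after sorting. So $\mathbf K$ is almost surely invertible, and $\hat f_0$ is the minimum-norm interpolant.

The penalty is tuned in [16] by the closed-form leave-one-out criterion
$$\mathrm{CV}_n(\lambda)=\frac1n\sum_{i=1}^n\left(\frac{[(\mathbf K+\lambda I)^{-1}\mathbf Y]_i}{[(\mathbf K+\lambda I)^{-1}]_{ii}}\right)^2 .$$
It removes the $i$th outcome but keeps the knots at $X_i$.

We write $\mathscr K_D(\mathbb X)$ for the class of functions
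$$f(x)=\sum_{|s|\le D}\mathbb E\big[\varphi_s(X_s)\,1(X_s\le x_s)\big],\qquad \varphi_s\in\mathscr L_2(\mathbb X_s),$$
where $\mathbb X_s$ is the law of $X_s$. For $D=p$ this is the HAR class of [16].

## 3 Theory

Throughout this section $2\le D\le p$, and
$$a_n=\frac{(\log n)^{D-1}}{2\pi^{D-1}(D-1)!},\qquad q=\binom pD .$$

### 3.1 Spectrum of the Kernel Matrix

**Theorem 1.** *For every covariate density, the empirical distribution of the eigenvalues of $\mathbf K/a_n^2$ converges weakly in probability to the law $\nu_q$ with density*
$$\frac{q\sqrt{4t-(q-1)^2}}{2\pi t(t+q)},\qquad t>\frac{(q-1)^2}{4}.$$
*For plain HAR, $\nu_1$ is the law of a squared standard Cauchy variable. The fraction of the $n$ singular values of $\mathbf H$ below $ta_n$ then tends to $(2/\pi)\arctan t$ for every $t>0$.*

The proof is in Appendix A.

The density may be unbounded or vanish on open sets, and the coordinates may be strongly dependent. The support of $\nu_q$ reaches zero exactly when $D=p$.

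#### Comparison to Known Spectra

Wang et al. [18] diagonalize the HAR kernel matrix in one dimension, and García Meixide et al. [8, Lemma 3.6] treat its centered version. For $p\ge2$, the latter authors bound the singular values below by those of a main effect and above through the Frobenius norm. These bounds place the median singular value between a constant and a multiple of $\sqrt n$. Theorem 1 shows that it is $(1+o_{\mathbb P}(1))a_n$ for plain HAR. Integral operator approximations [9] describe the top of the spectrum and do not reach this scale.

Bulk laws for kernel matrices, including free stable limits, are known when the features have independent coordinates or satisfy convex concentration [5, 6]. Those assumptions make all quadratic forms in the features concentrate, which fails for the Fourier features that arise here. Indeed, consecutive frequencies do not give the Marchenko–Pastur law [15], although lacunary frequencies do [17, Theorem 12].

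We use the standard route through quadratic forms [2], but prove concentration only for the form defined by the resolvent. The argument combines translation invariance with the scarcity of additive relations in a hyperbolic cross. It treats each observation and its knots as a single block.

### 3.2 Risk Under Light Regularization

Define the risk at a random test point by
$$\mathcal R_n=\mathbb E\big[(\hat f_{\lambda_n}(X_0)-f(X_0))^2\mid X_0,\dots,X_n\big],$$
so that $\mathbb E\mathcal R_n=\mathbb E\|\hat f_{\lambda_n}-f\|^2$. Let
$$V_q(\tau)=\frac{q}{\sqrt{(q-1)^2+4\tau^2}},$$
with $V_q(\infty)=0$ and $V_1(0)=\infty$.

**Theorem 2.** *Let $\lambda_n\ge0$ be deterministic, with $\sqrt{\lambda_n}/a_n\to\tau\in[0,\infty]$.*

1. *If $\tau>0$, $\lambda_n=o(n^2)$ and $f\in\mathscr K_D(\mathbb X)$, then $\mathcal R_n\to\sigma^2V_q(\tau)$ in probability.*
2. *If, in addition, the covariate density is bounded above and away from zero, then*
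$$\mathbb E\|\hat f_{\lambda_n}-f\|^2\to\sigma^2V_q(\tau).$$
3. *If $\tau=0$, then $\mathbb P\{\mathcal R_n>t\}\to1$ for every $f$ and every $t<\sigma^2V_q(0)$.*

The proof is in Appendix B.

For plain HAR the limit is $\sigma^2/(2\tau)$. For $D<p$ it stays below $\sigma^2q/(q-1)\le3\sigma^2/2$, however small $\tau>0$ is.

**Corollary 1.** *Consider plain HAR with $p\ge2$. If $\lambda_n=o((\log n)^{2(p-1)})$, then*
$$\mathbb E\|\hat f_{\lambda_n}-f\|^2\to\infty$$
*for every covariate density and every $f$. If the density is bounded above and away from zero, $f\in\mathscr K_p(\mathbb X)$ and $\lambda_n=o(n^2)$, then this risk tends to zero if and only if $\lambda_n/(\log n)^{2(p-1)}\to\infty$.*

The proof is in Appendix B.

Interpolating HAR thus overfits *catastrophically* in the terminology of [11]. By part 3 of Theorem 2, the divergence occurs at all but a vanishing fraction of test points.

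#### Comparison to Random Features

Inconsistency of kernel interpolation in fixed dimension is known for several fixed kernels, such as the Laplace kernel [14]. The divergence here is closer to the double descent peak of random feature regression [12], where the number of features equals the sample size. Our fixed-point equations have the form of the random feature equations of [7] with $qn$ features. Those works draw the features independently of the data, and they assume growing dimension or concentration of the features. None of this holds for HAR.

#### 3.2.1 Risk Estimation by Cross-Validation

Schuler et al. expect that keeping the held-out knots makes little difference. This is false in one dimension at small penalties (Section 4.1). With interactions it is true, even when the effective degrees of freedom are proportional to $n$.

**Theorem 3.** *Under the conditions of part 2 of Theorem 2,*
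$$\mathbb E\,\mathrm{CV}_n(\lambda_n)\to\sigma^2+\sigma^2V_q(\tau),$$
*which is the limiting error of $\hat f_{\lambda_n}$ in predicting a new outcome.*

The proof is in Appendix B.

## 4 Demonstration

### 4.1 One Covariate

The case $p=D=1$ shows why interactions are needed. Apart from the intercept, the sorted design is the triangular matrix of ones. Its singular values are $1/[2\sin((2k-1)\pi/(4n+2))]$, $1\le k\le n$, and so stay above $1/2$.

The interpolant $\hat f_0$ predicts the outcome of the nearest observation on the left. For constant $f$, its error in predicting a new outcome between two observations is $2\sigma^2$, so there is no divergence. The closed-form criterion instead predicts an interior observation by the average of its two neighbors, and so reports $3\sigma^2/2$.

### 4.2 Two Covariates and Random Permutations

For two independent covariates, the dominant block of $\mathbf H$ records which pairs of observations are concordant. The discordant pairs form the inversion graph of a uniform random permutation. The degrees and the graphon limit of this graph are known [3, 4]. To our knowledge its bulk spectrum is not.

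**Corollary 2.** *Let $\mathbf A_n$ be the adjacency matrix of the inversion graph of a uniform permutation of $n$ elements. The empirical eigenvalue distribution of $\pi\mathbf A_n/\log n$ converges weakly in probability to the standard Cauchy law.*

The proof is in Appendix A.5.

The one-dimensional analogue is the Hermitian sign matrix of a total order, whose Cauchy law follows from explicit eigenvalues [13, Section 6.3].

## 5 Discussion

Under light regularization, HAR is governed by the scale $a_n$ and by the number $q$ of its deepest sections. Full depth is the singular case $q=1$, which gives one theoretical reason to limit the depth.

Shallower sections are suppressed only by a factor of order $1/\log n$, so we expect slow convergence to these limits. They should not be read as numerical predictions for the high-dimensional datasets of [16].

At $\tau=0$ we prove only a lower bound. We have not shown that the exact interpolant has limiting risk $\sigma^2q/(q-1)$ when $D<p$, which would require control of outlying small eigenvalues. Nor have we found the rate of divergence when $D=p$. Formally keeping the sections of size $p-1$ in our equations suggests $(\log n)^{2/3}$, which we leave as a conjecture.

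## Appendix A: Proofs of the Spectral Results

We linearize the kernel matrix, replace it by a Fourier model, and show that the diagonal blocks of the inverse concentrate around the solution of a fixed-point equation. Write $L=\log n$ and $\lambda=\lambda_n$.

### A.1 Linearization

Let $Z_s=(h_{j,s}(X_i))_{i,j}$, so that $\mathbf H^\top=[Z_s]_{|s|\le D}$, and put
$$M=I+\lambda^{-1/2}\begin{pmatrix}0&\mathbf H^\top\\-\mathbf H&0\end{pmatrix}.$$
Label the first $n$ coordinates by $(i,\circ)$ and the others by $(i,s)$. Let $G_i$ be the principal submatrix of $M^{-1}$ on the labels with first entry $i$. Since $M-I$ is antisymmetric, $\|M^{-1}\|\le1$. The two diagonal blocks of $M^{-1}$ are those of
$$(M^\top M)^{-1}=\operatorname{diag}\big((I+\mathbf K/\lambda)^{-1},\,(I+\mathbf H\mathbf H^\top/\lambda)^{-1}\big).\tag{A.1}$$

For $0<\tau<\infty$, let $u$ be the root in $(0,1/q)$ of $(1-qu)(1-u)=\tau^2u^2$. With $\chi=\sqrt{(q-1)^2/4+\tau^2}$, we have $1/u=\chi+(q+1)/2$ and
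$$\frac{\tau^2}{1-qu}=\Big(\chi+\frac{q+1}2\Big)\Big(\chi+\frac{q-1}2\Big)=\tau^2+q\chi+\frac{q(q-1)}2.\tag{A.2}$$
For $\tau=\infty$, set $u=0$. Let $\Gamma$ be the diagonal matrix with entries $1-qu$ at $\circ$, $1-u$ at sections of size $D$, and $1$ at smaller sections.

**Proposition A.1.** *If $\sqrt\lambda/a_n\to\tau\in(0,\infty]$, then $\mathbb E\|G_1-\Gamma\|\to0$.*

The case $\tau=\infty$ follows from the finite case. By (A.1), the diagonal entries of $G_1$ increase with $\lambda$, so they tend to one. The bound $\|G_1\|\le1$ then forces the other entries to zero. From now on in this appendix, $\tau<\infty$.

### A.2 Reduction to a Fourier Model

For a matrix $E$, define
$$\varrho(E)=n^{-1}\inf_{E'}\{\operatorname{rank}E'+\|E-E'\|_1\}.$$
This is subadditive, and $\varrho(AEB)\le\max(1,\|A\|\|B\|)\varrho(E)$. If $P$ projects onto the range of $E'$, then $E=PE+(I-P)(E-E')$. Hence $\|E\|_1\le n\max(1,\|E\|)\varrho(E)$.

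Suppose that $M$ and $M'$ both have Hermitian part at least $I$, so that their inverses have norm at most one. The resolvent identity then gives
$$\frac1n\sum_i\|G_i-G_i'\|\le\frac1n\|M^{-1}-M'^{-1}\|_1\le2\varrho(M-M').\tag{A.3}$$
In our applications the observations are exchangeable, so the left side has expectation $\mathbb E\|G_1-G_1'\|$.

**Histogram densities.** Approximate $\mathbb X$ within total variation distance $\epsilon$ by a density that is constant on each cube of a regular grid, and couple the samples optimally. Only the rows and columns of mismatched observations change, so $\mathbb E\varrho(M-M')\le2(2^p+1)\epsilon$. Since $\Gamma$ does not depend on $\mathbb X$, it suffices to treat such densities.

Thus let $X_i=(c_i+\xi_i)/J$, where $c_i\in\{0,\dots,J-1\}^p$ takes the value $c$ with probability $\omega_c$, and $\xi_i$ is independent of $c_i$ and uniform on $[0,1]^p$. We consider only cells with $\omega_c>0$. Constants may depend on $p$, $\tau$ and this histogram.

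**Counting frequencies.** For $s\ne\emptyset$, let $\mathbb Z_*^s$ be the set of $k\in\mathbb Z^p$ with support exactly $s$, and let $\Pi(k)=\prod_{j\in s}|k_j|$. The classical divisor estimate and partial summation give, as $T\to\infty$,
$$\#\{k\in\mathbb Z_*^s:\Pi(k)\le T\}\sim\frac{2^{|s|}T(\log T)^{|s|-1}}{(|s|-1)!},\qquad\sum_{\Pi(k)>T}\Pi(k)^{-2}\lesssim\frac{(1+\log T)^{|s|-1}}T.\tag{A.4}$$
Set $\theta_k=n\lambda^{-1/2}\prod_{j\in s}(2\pi\mathrm ik_j)^{-1}$. For fixed $t>0$ and $1\le|s|\le D$, with $k$ ranging over $\mathbb Z_*^s$, it follows that
$$\frac{\#\{k:|\theta_k|\ge t\}}n\to\frac{2}{\pi\tau t}\,1(|s|=D),\qquad\limsup_n\frac1n\sum_{|\theta_k|<t}|\theta_k|^2\lesssim t\,1(|s|=D).\tag{A.5}$$

**Removing smaller sections.** Let $b$ be the function of period one with $b(0)=0$ and $b(t)=1/2-t$ on $(0,1)$. Define
$$(B_s)_{ii'}=1(c_{i,s}=c_{i',s})\prod_{j\in s}b(\xi_{i,j}-\xi_{i',j}).$$

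**Lemma A.1.** *We have $\mathbb E\varrho(\lambda^{-1/2}Z_s)\to0$ for $|s|<D$, and $\mathbb E\varrho(\lambda^{-1/2}(Z_s-B_s))\to0$ for $|s|=D$.*

*Proof.* For $s\neq\emptyset$, the Fourier series of $b$ gives
$$\lambda^{-1/2}(B_s)_{ii'}=1(c_{i,s}=c_{i',s})\,\frac1n\sum_{k\in\mathbb Z_*^s}\theta_ke^{2\pi\mathrm ik\cdot(\xi_i-\xi_{i'})},\tag{A.6}$$
in mean square for $i\ne i'$. Each frequency contributes a matrix of rank at most $J^{|s|}$. After the terms with $|\theta_k|\ge t$ are subtracted, the remainder $E$ has zero diagonal, by symmetry in the signs of $k$. So
$$\mathbb E\varrho(E)\le n^{-1/2}\,\mathbb E\|E\|_F\le\Big(\frac1n\sum_{|\theta_k|<t}|\theta_k|^2\Big)^{1/2}.\tag{A.7}$$
With $t=1$, (A.5) gives $\mathbb E\varrho(\lambda^{-1/2}B_s)\to0$ for $0<|s|<D$. The same holds for $B_\emptyset$, which has rank one.

For $\xi_j\ne\xi_j'$,
$$1(x_j'\le x_j)=1(c_j'<c_j)+1(c_j'=c_j)\big\{b(\xi_j-\xi_j')+\tfrac12+\xi_j-\xi_j'\big\}.$$
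Multiply over $j\in s$. Then $Z_s-B_s$ is a bounded diagonal matrix plus a bounded number of matrices $\Delta B_{s'}\Delta'$, where $s'\subsetneq s$ and $\Delta,\Delta'$ are bounded and diagonal. Since $\lambda\to\infty$, both claims follow. ∎

By (A.3), we may replace $Z_s$ by $B_s$ when $|s|=D$ and by zero otherwise. The labels of the smaller sections then decouple and contribute identity blocks, so we drop them. Each observation now has $q+1$ labels.

**The Fourier model.** Fix $\delta\in(0,1)$. For $|s|=D$, let $\Lambda_s=\{k\in\mathbb Z_*^s:|\theta_k|\ge\delta\}$, and let $\Lambda$ be the union of these disjoint sets. Then $|\Lambda|\le C_\delta n$, where $C_\delta$ denotes constants that may also depend on $\delta$.

A *feature* is a triple $\kappa=(s,\zeta,k)$ with $\zeta\in\{0,\dots,J-1\}^s$ and $k\in\Lambda_s$. Let $P_s:\mathbb C^{q+1}\to\mathbb C^2$ select the coordinates $\circ$ and $s$. Define $U_i:\mathbb C^{q+1}\to\bigoplus_\kappa\mathbb C^2$ by its blocks
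$$(U_i)_\kappa=n^{-1/2}\,1(c_{i,s}=\zeta)\,e^{-2\pi\mathrm ik\cdot\xi_i}P_s,$$
and put $U=[U_1,\dots,U_n]$. Let $\Theta^0$ and $\Theta$ be block diagonal, with blocks at $\kappa$ given by
$$\Theta_k^0=\begin{pmatrix}0&\theta_k\\-\bar\theta_k&0\end{pmatrix},\qquad\Theta_k=\big(\delta I+(\Theta_k^0)^{-1}\big)^{-1}=\frac{\Theta_k^0+\delta|\theta_k|^2I}{1+\delta^2|\theta_k|^2}.$$
The matrix $M_\delta=I+U^*\Theta U$ has Hermitian part at least $I$. It is real, because $\Theta_{-k}=\overline{\Theta_k}$. We claim that
$$\limsup_n\mathbb E\varrho(M-M_\delta)\lesssim\sqrt\delta.\tag{A.8}$$
Indeed, $I+U^*\Theta^0U$ is obtained by truncating (A.6) to $\Lambda_s$, which costs $O(\sqrt\delta)$ by (A.5) and (A.7). Each block row of $U$ has norm at most one, and $\|\Theta_k-\Theta_k^0\|\le\delta|\theta_k|^2$. Charge each feature either its rank or its trace norm. Replacing $\Theta^0$ by $\Theta$ then costs at most a constant times $n^{-1}\sum_k\min(1,\delta|\theta_k|^2)$. This is $O(\sqrt\delta)$ in the limit, by (A.5) with $t=\delta^{-1/2}$.

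### A.3 Concentration

Let $N(r)=\#\{(k,l)\in\Lambda^2:k-l=r\}$. The next estimate is false for $D=1$.

**Lemma A.2.** *We have $\sum_rN(r)^2\le C_\delta n^3/L$.*

*Proof.* The sum equals $\int|\sum_{k\in\Lambda}e^{2\pi\mathrm ik\cdot\xi}|^4\,\mathrm d\xi$, so by Minkowski's inequality it suffices to treat one set $\Lambda_s$. This set is symmetric and has the form $\{\Pi(k)\le T\}$ with $T\le C_\delta n/L^{D-1}$. We must count its quadruples with $k^1+k^2+k^3+k^4=0$.

Fix $j\in s$. At the cost of a factor $24$, assume that $|k_j^1|\ge\dots\ge|k_j^4|$. Then $|k_j^1|/3\le|k_j^2|\le|k_j^1|$. Given $k^1$, apply (A.4) to the other $D-1$ coordinates of $k^2$. The number of choices of $k^2$ is at most a constant times
$$\sum_{|k_j^1|/3\le m\le|k_j^1|}\frac Tm\,L^{D-2}\le C_\delta\frac nL.$$
There are at most $C_\delta n$ choices for each of $k^1$ and $k^3$, and $k^4$ is then determined. ∎

Until the end of Appendix A.4, $G_1$ denotes the block of $M_\delta^{-1}$. Define
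$$A=\Big(\Theta^{-1}+\sum_{i\ge1}U_iU_i^*\Big)^{-1},\qquad A'=\Big(\Theta^{-1}+\sum_{i\ge2}U_iU_i^*\Big)^{-1},\qquad Q=U_1^*A'U_1.$$
The matrices being inverted have Hermitian part at least $\delta I$. So $\|A\|,\|A'\|\le1/\delta$, $\|Q\|\le C_\delta$, and $Q$ has nonnegative Hermitian part. The identities $M_\delta^{-1}=I-U^*AU$ and $A'=A+AU_1U_1^*A'$ give
$$G_1=(I+Q)^{-1},\qquad AU_1=A'U_1G_1,\qquad A=A'-A'U_1G_1U_1^*A'.\tag{A.9}$$

**Lemma A.3.** *Let $\Sigma_c=\mathbb E[Q\mid c_1=c]$. For fixed $\delta$, $\mathbb E\|Q-\Sigma_{c_1}\|_F^2\to0$.*

*Proof.* Condition on $c_1=c$. For $k\in\Lambda_s$ and $l\in\Lambda_{s'}$, put $A'_{kl}=P_s^\top A'_{(s,c_s,k),(s',c_{s'},l)}P_{s'}$. Then
$$Q=\frac1n\sum_rF_re^{2\pi\mathrm ir\cdot\xi_1},\qquad F_r=\sum_{k-l=r}A'_{kl},$$
and the $F_r$ are independent of $\xi_1$.

Translating $\xi_2,\dots,\xi_n$ by a common vector $t$ modulo one preserves their law and multiplies $F_r$ by $e^{-2\pi\mathrm ir\cdot t}$. So $\mathbb EF_r=0$ for $r\ne0$. Also $\Sigma_c=\mathbb EF_0/n$. Parseval's identity now gives
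$$\mathbb E\|Q-\Sigma_c\|_F^2=n^{-2}\sum_r\mathbb E\|F_r-\mathbb EF_r\|_F^2.$$

We bound the summands in two ways. First, each entry of $F_r$ is the trace of $A'$ times a partial permutation matrix. Changing one observation changes $A'$ by a matrix of rank at most $2(q+1)$ and norm at most $2/\delta$, so it changes that entry by at most $C_\delta$. By the Efron–Stein inequality, a function of $n$ independent variables with differences bounded by $C$ has variance at most $nC^2/2$. Thus every summand is at most $C_\delta n$.

Second, for $\epsilon>0$, the Cauchy–Schwarz inequality gives
$$\sum_{r:N(r)\le\epsilon n}\|F_r\|_F^2\le\epsilon n\sum_{k,l}\|A'_{kl}\|_F^2\le\epsilon n\|A'\|_F^2\le C_\delta\,\epsilon n^2.$$

By Lemma A.2, at most $C_\delta n/(\epsilon^2L)$ values of $r$ have $N(r)>\epsilon n$. Using the first bound for these values yields
$$\mathbb E\|Q-\Sigma_c\|_F^2\le C_\delta\Big(\epsilon+\frac1{\epsilon^2L}\Big).$$
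Take $\epsilon=L^{-1/3}$. ∎

### A.4 Proof of Proposition A.1

Let $\Gamma_c=\mathbb E[G_1\mid c_1=c]$. By (A.9), $\|G_1-(I+\Sigma_{c_1})^{-1}\|\le\|Q-\Sigma_{c_1}\|$. Lemma A.3 therefore gives, for fixed $\delta$,
$$\mathbb E\|G_1-\Gamma_{c_1}\|^2\to0,\qquad\Gamma_c(I+\Sigma_c)=I+o(1).\tag{A.10}$$

**Step 1: $\Gamma_c$ is diagonal.** Fix a coordinate $j$ and replace every $\xi_{i,j}$ by $1-\xi_{i,j}$. This preserves the law of the sample and the cells $c_i$. It conjugates $M_\delta$ by the diagonal sign matrix that equals $-1$ exactly at the labels $(i,s)$ with $j\in s$. Any two distinct labels of one observation receive opposite signs for some $j$. Hence
$$\Gamma_c=\operatorname{diag}\big(m_c,(g_{c,s})_{|s|=D}\big),$$
with entries in $[0,1]$.

**Step 2: the fixed-point equations.** For $\kappa=(s,\zeta,k)$, take the expectation of the $(\kappa,\kappa)$ block of $I=A\Theta^{-1}+\sum_iAU_iU_i^*$. By (A.9),
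$$I=\mathbb E[A_{\kappa\kappa}]\Theta_k^{-1}+n\,\mathbb E\big[(A'U_1)_\kappa\,G_1\,(U_1)_\kappa^*\big].$$
Distinct features are orthogonal, so $n\mathbb E[U_1U_1^*]\preceq I$. Thus $(A'U_1)_\kappa$ and $(A'^*U_1)_\kappa$ have expected squared Frobenius norm at most $2/(n\delta^2)$. Also $\|(U_1)_\kappa\|\le n^{-1/2}$. By (A.9), (A.10) and the Cauchy–Schwarz inequality, we may replace $A_{\kappa\kappa}$ by $A'_{\kappa\kappa}$ and $G_1$ by $\Gamma_{c_1}$. The error is $o(1)$ uniformly in $\kappa$.

The matrix $n\mathbb E[U_1\Gamma_{c_1}U_1^*]$ is block diagonal, with blocks $\operatorname{diag}(\hat m_{s,\zeta},\hat g_{s,\zeta})$, where
$$\hat m_{s,\zeta}=\sum_{c:c_s=\zeta}\omega_cm_c,\qquad\hat g_{s,\zeta}=\sum_{c:c_s=\zeta}\omega_cg_{c,s}.$$
Write $x=\hat m_{s,\zeta}+\delta$ and $y=\hat g_{s,\zeta}+\delta$. Since $A'$ is independent of $X_1$,
$$\mathbb E[A'_{\kappa\kappa}]=\begin{pmatrix}x&-1/\bar\theta_k\\1/\theta_k&y\end{pmatrix}^{-1}+o(1).$$
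The diagonal of this inverse is $(y,x)\,|\theta_k|^2/(1+xy|\theta_k|^2)$. By (A.5), uniformly for $z\in[\delta^2,4]$,
$$\frac1n\sum_{k\in\Lambda_s}\frac{|\theta_k|^2}{1+z|\theta_k|^2}\to\frac2{\pi\tau}\int_\delta^\infty\frac{\mathrm dt}{1+zt^2}=\frac{1+O(\delta)}{\tau\sqrt z}.$$
Now $\Sigma_c=n^{-1}\sum_s\sum_{k\in\Lambda_s}P_s^\top\mathbb E[A'_{\kappa\kappa}]P_s$, with $\kappa=(s,c_s,k)$. By (A.10), every limit point of $(m_c,g_{c,s})$ as $n\to\infty$ satisfies
$$\begin{aligned}
1&=m_c+\frac{1+O(\delta)}\tau\sum_sm_c\sqrt{\frac{\hat g_{s,c_s}+\delta}{\hat m_{s,c_s}+\delta}},\\
1&=g_{c,s}+\frac{1+O(\delta)}\tau\,g_{c,s}\sqrt{\frac{\hat m_{s,c_s}+\delta}{\hat g_{s,c_s}+\delta}}.
\end{aligned}\tag{A.11}$$
Since $\hat m_{s,c_s}\ge\omega_cm_c$, the first equation gives $1\le m_c+C\sqrt{m_c/\omega_c}$. So $m_c$ is bounded away from zero uniformly in $\delta$, and likewise $g_{c,s}$. Every further limit point as $\delta\to0$ is therefore a positive solution of (A.11) with $\delta=0$.

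**Step 3: uniqueness.** Take such a solution. The second equation shows that $g_{c,s}$ depends on $c$ only through $c_s$. Let $\bar m=\bar m_{s,c_s}$ be the $\omega$-weighted average of $m_{c'}$ over the cells with $c_s'=c_s$. The second equation becomes $1-g_{c,s}=\sqrt{\bar m g_{c,s}}/\tau$.

Thus $1-g_{c,s}=w(\bar m)$, where $w(m)\in(0,1)$ solves $\tau^2w^2=m(1-w)$. The function $w$ increases, and $w(m)/m=(1-w)/(\tau^2w)$ decreases. The first equation becomes
$$1=m_c+m_c\sum_s\frac{w(\bar m_{s,c_s})}{\bar m_{s,c_s}}.$$
Evaluate it at cells where $m_c$ attains its maximum $m_+$ and its minimum $m_-$. This gives
$$m_++qw(m_+)\le1\le m_-+qw(m_-),$$
so $m_+=m_-$. The common value is $1-qw$, where $\tau^2w^2=(1-qw)(1-w)$. Hence $w=u$, $m_c=1-qu$ and $g_{c,s}=1-u$.

We have shown that $\lim_{\delta\to0}\limsup_n\max_c\|\Gamma_c-\Gamma\|=0$ on the retained labels. Together with (A.3), (A.8) and (A.10), this proves the proposition. ∎

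### A.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Take $\lambda=\tau^2a_n^2$. By (A.1) and Proposition A.1,
$$\frac1n\operatorname{tr}(\mathbf K/a_n^2+\tau^2I)^{-1}\to\frac{1-qu}{\tau^2}$$
in probability, for every $\tau>0$. Put $\chi_\pm=(q\pm1)/2$. The substitution $t=y^2+\chi_-^2$ and partial fractions give
$$\int\frac{\mathrm d\nu_q(t)}{t+\tau^2}=\frac{2q}\pi\int_0^\infty\frac{y^2\,\mathrm dy}{(y^2+\chi_-^2)(y^2+\chi_+^2)(y^2+\chi^2)}=\frac1{(\chi+\chi_-)(\chi+\chi_+)}.$$
By (A.2), this is the same limit. Multiplying by $\tau^2$ and letting $\tau\to\infty$ shows that $\nu_q$ has mass one. Convergence of Stieltjes transforms on the negative real axis proves the theorem. ∎

*Proof of Corollary 2.* Take $p=D=2$, uniform covariates and $J=1$. Write $Z=Z_{\{1,2\}}$ and $B=B_{\{1,2\}}$. Up to a relabeling of the vertices, $\mathbf A_n=\mathbf 1\mathbf 1^\top+I-Z-Z^\top$. The matrix $B$ is symmetric, so Lemma A.1 gives $\mathbb E\varrho((\mathbf A_n+2B)/a_n)\to0$.

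Consider $n^{-1}\operatorname{tr}(I+\mathrm iB/(\tau a_n))^{-1}$. Its real part is $n^{-1}\operatorname{tr}(I+B^2/(\tau a_n)^2)^{-1}$. This tends in probability to $1-u=\tau/(1+\tau)$, by Proposition A.1, Lemma A.1 and (A.3).

Its imaginary part has mean zero, since reflecting one coordinate changes $B$ to $-B$. Changing one observation changes $B$ by a matrix of rank at most two, so its variance is $O(1/n)$ by the Efron–Stein inequality.

The normalized trace therefore tends to $\tau/(1+\tau)$, which equals $\mathbb E(1+\mathrm iC/\tau)^{-1}$ for a standard Cauchy variable $C$. By (A.3), the same holds with $-\mathbf A_n/2$ in place of $B$. Since $2a_n=(\log n)/\pi$ and $C$ is symmetric, convergence of Stieltjes transforms on the imaginary axis gives the claim. ∎

## Appendix B: Proofs of the Risk Results

We express the prediction weights through a diagonal block of the inverse. An oracle approximation then controls the bias, and a tail bound supplies uniform integrability.

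### B.1 Prediction Weights

Form $M$, the block $G_0$ and the kernel matrix $\mathbf K_+$ from the enlarged sample $X_0,\dots,X_n$. Proposition A.1 applies to $G_0$, because $a_{n+1}/a_n\to1$. The basis $H$ still has knots at $X_1,\dots,X_n$ only. Define
$$\Psi(\lambda)=\min_{\alpha\in\mathbb R^{n+1}:\,\alpha_0=1}\Big\{\lambda\|\alpha\|^2+\Big\|\sum_{i=0}^n\alpha_iH(X_i)\Big\|^2\Big\}.$$
The minimizer is $\alpha=(1,-(\mathbf K+\lambda I)^{-1}\mathbf k(X_0))$. Define $\tilde\Psi$ and $\tilde\alpha$ in the same way with the knots at $X_0$ added, so that $\Psi\le\tilde\Psi$. Then $\tilde\alpha$ is column $0$ of $(\mathbf K_++\lambda I)^{-1}$, divided by its diagonal entry. With $\mathbf f=(f(X_i))_{i=0}^n$,
$$\mathcal R_n=\sigma^2(\|\alpha\|^2-1)+(\alpha^\top\mathbf f)^2,\qquad\mathbb E\,\mathrm{CV}_{n+1}(\lambda)=\mathbb E\big[\sigma^2\|\tilde\alpha\|^2+(\tilde\alpha^\top\mathbf f)^2\big].\tag{B.1}$$

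**Lemma B.1.** *Let $\lambda>0$, let $y$ be the subvector of $M^{-\top}(\mathbf f,0)$ on the labels of observation $0$, and let $e_\circ$ be the unit vector at the label $\circ$. Then*
$$\Psi=\lambda(G_0^{-1})_{\circ\circ},\qquad\alpha^\top\mathbf f=y^\top G_0^{-1}e_\circ,\qquad\tilde\Psi=\frac\lambda{(G_0)_{\circ\circ}},\qquad\tilde\alpha^\top\mathbf f=\frac{y_\circ}{(G_0)_{\circ\circ}}.$$

*Proof.* The last two identities follow from (A.1). For the first two, define a vector $z$ by
$$z_{(i,\circ)}=\alpha_i,\qquad z_{(0,s)}=0,\qquad z_{(j,s)}=\lambda^{-1/2}\sum_i\alpha_ih_{j,s}(X_i)\quad(j\ge1).$$
By this definition and the normal equations for $\alpha$, the vector $Mz$ vanishes on the labels of observations $1,\dots,n$. Let $v$ be its remaining subvector. Restricting $z=M^{-1}(Mz)$ to observation $0$ gives $e_\circ=G_0v$. The matrix $G_0$ is invertible, because its symmetric part is positive definite. Finally,
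$$\Psi/\lambda=\|z\|^2=z^\top Mz=v_\circ,\qquad\alpha^\top\mathbf f=(\mathbf f,0)^\top M^{-1}Mz=y^\top v.\qquad∎$$

### B.2 Oracle Approximation

We use a truncated version of the oracle of [16]. For $f\in\mathscr K_D(\mathbb X)$, let
$$\gamma_{j,s}=n^{-1}\varphi_s(X_{j,s})\,1\big(|\varphi_s(X_{j,s})|\le\sqrt n\big),\qquad\eta_i=f(X_i)-H(X_i)^\top\gamma\quad(0\le i\le n).$$

**Lemma B.2.** *Every moment of $n\|\gamma\|^2$ and of $\|\eta\|^2$ is bounded uniformly in $n$.*

*Proof.* For each $s$, the variables $n\gamma_{j,s}^2$ are independent, lie in $[0,1]$, and have total mean at most $\|\varphi_s\|^2$. Bernstein's inequality gives the first claim.

For the second, condition on $X_i$ and fix $s$. The terms $\sqrt n\,\gamma_{j,s}h_{j,s}(X_i)$ are bounded by one in absolute value. Those with $j\ne i$ are independent and have total variance at most $\|\varphi_s\|^2$. Their total mean differs from $\sqrt n$ times the $s$-term of $f(X_i)$ by at most
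$$1+\sqrt n\,\mathbb E\big[|\varphi_s|\,1(|\varphi_s|>\sqrt n)\big]\le1+\|\varphi_s\|^2.$$
So Bernstein's inequality bounds all moments of $\sqrt n\,\eta_i$, uniformly in $i$ and $n$. Minkowski's inequality completes the proof. ∎

### B.3 A Tail Bound

**Lemma B.3.** *Suppose that the density lies between positive constants $c_0$ and $C_0$, and that $\liminf\lambda/a_n^2>0$. Then $\mathbb P\{\tilde\Psi/\lambda>t\}\lesssim t^{-3/2}$, uniformly in $t>0$ and large $n$.*

*Proof.* Relabel the enlarged sample as a sample of size $n$. Then $\tilde\Psi/\lambda$ is one of the exchangeable variables
$$W_i=\min_{\alpha:\,\alpha_i=1}\{\|\alpha\|^2+\|\mathbf H\alpha\|^2/\lambda\}.$$
For large $n$ we have $W_i\le1+2^pn/\lambda\le n$. It therefore suffices to bound $\mathbb P\{W_1>2+2t\}$ for $t_0\le t\le n$, where $t_0$ is a large constant. Put $T=n/(a_nt^{1/6})\in[1,n]$. We treat low and high frequencies separately, as is done for sampling recovery in [10].

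**The splitting.** Multiply the expansions
$$1(x_j'\le x_j)=1-x_j'-\sum_{k\ge1}\frac{2\sin(\pi kx_j')\cos(\pi kx_j)}{\pi k}$$
over $j\in s$, and subtract the terms whose nonzero frequencies have product at most $T$. Call the remainder $r_s(x,x')$. Then
$$\mathbf H^\top=\Phi F+E,\qquad E=[E_s]_{|s|\le D},\qquad(E_s)_{ij}=r_s(X_i,X_j),$$
for some matrix $F$. Row $\phi_i^\top$ of $\Phi$ holds the values at $X_i$ of $N$ tensor-product cosines, orthonormal for Lebesgue measure. By (A.4), $N\lesssim Ta_n=nt^{-1/6}$.

**High frequencies.** Terms of $r_s$ whose frequencies have the same support are orthogonal in each variable. By (A.4) and the upper bound on the density,
$$\sup_x\int r_s(x,x')^2\,\mathrm d\mathbb X(x')+\sup_{x'}\int r_s(x,x')^2\,\mathrm d\mathbb X(x)\lesssim a_n/T.$$
For the same reasons, the integral operator with kernel $r_s$ has norm $O(1/T)$ on $\mathscr L_2(\mathbb X)$. Moreover, $\sup|r_s|\lesssim L^{D-1}\lesssim a_n$. To see this, sum the subtracted terms over one frequency, using the uniform boundedness of the partial sums of $\sum_k\sin(kx)/k$. Then sum absolutely over the other frequencies.

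Let $E_s^o$ be the off-diagonal part of $E_s$. The trace of $(E_s^oE_s^{o\top})^2$ is a sum over row indices $i,i'$ and column indices $j,j'$ with $\{i,i'\}\cap\{j,j'\}=\emptyset$. Separate the terms with four, three and two distinct indices. The bounds above give
$$\mathbb E\operatorname{tr}(E_s^oE_s^{o\top})^2\lesssim\frac{n^4a_n}{T^3}+\frac{n^3a_n^2}{T^2}+\frac{n^2a_n^3}T\lesssim na_n^4t^{1/2}.$$
The corresponding trace for the diagonal part is $O(na_n^4)$. By the triangle inequality for the Schatten 4-norm, $\mathbb E\operatorname{tr}(EE^\top)^2\lesssim na_n^4t^{1/2}$. So the number $N_1$ of eigenvalues of $EE^\top$ above $t\lambda$ satisfies $\mathbb EN_1\lesssim nt^{-3/2}$.

**Low frequencies.** We have $\|\phi_i\|^2\le\bar N:=2^DN$ and $\mathbb E\phi_i\phi_i^\top\succeq c_0I$. As in [1], apply the Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric matrices, one observation at a time. Since $e^{-x}\le1-x/2$ on $[0,1]$,
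$$\mathbb E\operatorname{tr}e^{-\Phi^\top\Phi/\bar N}\le N\big\|\mathbb Ee^{-\phi_1\phi_1^\top/\bar N}\big\|^n\le Ne^{-c_0n/(2\bar N)}.$$
So the number $N_2$ of eigenvalues of $\Phi^\top\Phi$ below $c_0n/4$ satisfies $\mathbb EN_2\le Ne^{-c_0n/(4\bar N)}\lesssim nt^{-3/2}$.

**Choice of weights.** Let $P$ project onto the span of the columns of $\Phi$ and the top $N_1$ eigenvectors of $EE^\top$. Write $P=P_1+P_2$, where $P_1$ projects onto the left singular vectors of $\Phi$ with squared singular value at least $c_0n/4$. Then $P_2$ is a projection of rank at most $N_1+N_2$. Also $P_1\preceq4\Phi\Phi^\top/(c_0n)$, so $(P_1)_{ii}\le4\bar N/(c_0n)\le1/4$ when $t_0$ is large.

Hence $P_{ii}\le1/2$ for all but at most $4(N_1+N_2)$ indices. For each such index, take $\alpha=(I-P)e_i/(1-P_{ii})$. Then
$$\alpha_i=1,\qquad\|\alpha\|^2\le2,\qquad\|\mathbf H\alpha\|^2=\|E^\top\alpha\|^2\le2t\lambda,$$
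so $W_i\le2+2t$. By exchangeability, $\mathbb P\{W_1>2+2t\}\le4\,\mathbb E[N_1+N_2]/n\lesssim t^{-3/2}$. ∎

### B.4 Proofs of Theorems 2 and 3 and Corollary 1

**Variance.** The matrix $\Gamma$ is diagonal and invertible, so $(\Gamma^{-1})_{\circ\circ}=1/\Gamma_{\circ\circ}$. This is why the held-out knots have no effect in the limit. By Lemma B.1, Proposition A.1 and (A.2), for every $z>0$, both $\Psi(za_n^2)/a_n^2$ and $\tilde\Psi(za_n^2)/a_n^2$ converge in probability to
$$\psi(z)=z+q\sqrt{(q-1)^2/4+z}+q(q-1)/2.$$
As minima of affine functions of $z$, they are concave, with supergradients $\|\alpha\|^2$ and $\|\tilde\alpha\|^2$.

Suppose that $\lambda_n/a_n^2\to\tau^2\in(0,\infty)$. For small $\epsilon>0$ and large $n$, each supergradient lies between the chord slopes over $[\tau^2+\epsilon,\tau^2+2\epsilon]$ and $[\tau^2-2\epsilon,\tau^2-\epsilon]$. Letting $n\to\infty$ and then $\epsilon\to0$ gives
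$$\|\alpha\|^2,\ \|\tilde\alpha\|^2\to\psi'(\tau^2)=1+V_q(\tau)\quad\text{in probability}.\tag{B.2}$$
Both squared norms are at least one and are nonincreasing in $\lambda\ge0$. Comparison with large finite $\tau$ extends (B.2) to $\tau=\infty$. Comparison with small positive $\tau$, together with (B.1), proves part 3 of Theorem 2.

**Bias.** Assume the conditions of part 1. By (A.1), with $\mathbf H_+$ the design of the enlarged sample,
$$\|M^{-\top}(\mathbf f,0)\|^2=\mathbf f^\top(I+\mathbf K_+/\lambda)^{-1}\mathbf f=\min_\beta\big\{\|\mathbf f-\mathbf H_+^\top\beta\|^2+\lambda\|\beta\|^2\big\}\le\|\eta\|^2+\lambda\|\gamma\|^2.$$
By Lemma B.2, the expectation is $O(1+\lambda/n)=o(n)$. Exchangeability gives $\mathbb E\|y\|^2\to0$. Since $G_0$ converges in probability to an invertible diagonal matrix, Lemma B.1 shows that $\alpha^\top\mathbf f$ and $\tilde\alpha^\top\mathbf f$ tend to zero in probability. With (B.1) and (B.2), this proves part 1.

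**Expectations.** Assume the conditions of part 2. Both $\|\alpha\|^2$ and $\|\tilde\alpha\|^2$ are at most $\tilde\Psi/\lambda$, which has a bounded moment of order $4/3$ by Lemma B.3. Comparing the minimizer $\alpha$ with $(1,0,\dots,0)$ shows that $\|\sum_i\alpha_iH(X_i)\|^2\le2^p(n+1)$, and the same bound holds for $\tilde\alpha$. Therefore
$$(\alpha^\top\mathbf f)^2,\ (\tilde\alpha^\top\mathbf f)^2\le2\|\eta\|^2\,\tilde\Psi/\lambda+2^{p+1}(n+1)\|\gamma\|^2.$$
By Lemma B.2 and Hölder's inequality, the right side has a bounded moment of order $5/4$. All random terms in (B.1) are thus uniformly integrable, and their expectations converge. This proves part 2 and, after shifting the sample size by one, Theorem 3.

**Corollary 1.** The first claim follows from part 3 with $q=1$. In the second claim, sufficiency is part 2 with $\tau=\infty$. If $\lambda_n/a_n^2$ does not tend to infinity, then it has a finite limit along a subsequence. Along that subsequence, part 2 or part 3 keeps the risk away from zero. ∎
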